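\documentclass[12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\CS}{\widehat\Theta}
\newcommand{\Ph}{\widehat P}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\TV}{\mathrm{TV}}

\title{Worst-Case Sample Sizes for Sharp Prevalence Bounds\\ from LLM Panels}
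\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose $J$ language models each answer $M$ prompts about a latent binary label, and the analyst knows only lower bounds on each model's sensitivity and specificity. Chen, Rambachan and Tamer bound the prevalence by a simple interval based on marginal response rates, and sharpen it by a linear program on the joint law. We determine how many unlabeled items a uniformly valid confidence set needs, in the worst case, to approach the sharp set. For a common rational accuracy bound in $(1/2,1)$, with $J\ge2$ and $JM^2$ large, the answer is $(JM^2)^J$ up to a factor $e^{O(J)}$. The lower bound holds at a population where the prevalence is point identified. Well below the threshold, every valid $1-\alpha$ confidence set has expected length there at least about $1-\alpha$ times the width of the simple interval. With one prompt per model, the Hoeffding band proposed by those authors attains the threshold $J^J$, again up to $e^{O(J)}$. At one-prompt populations where the accuracy bounds hold with equality, the threshold falls to $J^{J/2}$, while the band still needs $J^J$, up to the same factor.
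\end{abstract}
\newpage

\section{Introduction}

Researchers who want to know how many documents in a corpus are toxic, false or relevant often put the question to several large language models (LLMs). The true label $X^*\in\{0,1\}$ is unobserved, the models' errors are correlated, and the target is
\[
\theta=\Prob(X^*=1).
\]
\citet{CRT}, henceforth CRT, show how externally calibrated accuracy restricts $\theta$ when nothing is assumed about dependence. They consider $J$ named models asked once (their Design~II) or asked $M$ times each (their Design~III). Calibrating each model gives a closed-form \emph{marginal interval} that uses only the positive-response rates. A linear program (LP) on the joint law of the reports gives the \emph{sharp set}, which can be smaller. For inference, CRT solve the LP over a Hoeffding band around the empirical law, and note that less conservative methods are available.

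This paper asks how far a better method could go. The joint law can shrink the marginal interval to a single point, and yet no valid procedure may be able to realize that gain until the sample is super-exponential in $J$. Table~\ref{tab:main} gives the thresholds. Each is both a lower and an upper bound.

\begin{table}[ht]
\centering\small
\caption{Items needed, in the worst case, to approach the sharp set}
\label{tab:main}
\begin{tabular}{p{3.2cm}p{3.8cm}p{1.8cm}p{4.8cm}}
\toprule
Design & Populations & Items & Attained by \\
\midrule
II: one prompt & All calibrated & $J^{J}$ & The CRT band \\
\addlinespace
III: $M$ prompts & All calibrated & $(JM^2)^{J}$ & A relaxed empirical LP \\
\addlinespace
II: one prompt & Calibration holds with equality & $J^{J/2}$ & A Hellinger ball; the CRT band needs $J^J$ \\
\bottomrule
\end{tabular}

\smallskip
\footnotesize Notes: each entry is, up to a factor $e^{O(J)}$, the least sample size at which a uniformly valid confidence set has expected length outside the sharp set below a small fixed target. All calibration constants equal one rational $a\in(1/2,1)$, $J\ge2$, and $JM^2$ is large. Implied constants depend only on $a$, the confidence level and the target.
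\end{table}

\paragraph{Paper Contributions}
Throughout, the calibration constants are known, model-specific calibration is the only restriction, and the data are i.i.d.\ unlabeled items.
\begin{enumerate}[leftmargin=1.6em,itemsep=1pt]
\item An impossibility result under point identification (Theorem~\ref{thm:lower}). Fix a common accuracy bound $a\in(1/2,1)$. For $J\ge2$ and $JM^2$ large we construct a population whose sharp set is $\{1/2\}$ and whose marginal interval has width about $(1-a)/(3a-1)$. When $n$ is small relative to $(cM\sqrt J)^{2J}$, with $c=(1-a)/60$, every valid $1-\alpha$ confidence set has expected length at least about $1-\alpha$ times that width.
\item A matching upper bound for rational constants (Theorem~\ref{thm:upper} and Corollary~\ref{cor:minimax}). For fixed $J\ge2$ and a common rational bound, the required sample size has exact order $M^{2J}$. In Design~II, no procedure improves on the worst-case sample size of the CRT band by more than $e^{O(J)}$.
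\item The extent of the improvement available in Design~II when a common rational bound equals the true accuracies (Theorem~\ref{thm:exact}). The exponent can be halved, and no more.
\end{enumerate}
A numerical example shows that moderate panels suffice for the effect. With ten models, twenty prompts and $a=3/4$, the prevalence can be point identified while every valid $95\%$ set has expected length above $0.169$ after $6\times10^{11}$ items. The marginal interval there has width about $0.2$.

\section{Relation to the literature}

\emph{Partial identification with misclassified labels.} The model, the marginal interval, the LP and the band come from CRT, who build on \citet{HM} and \citet{Molinari}. \citet{BF} use a related LP to combine classifiers of known accuracy. The impossibility theorem of CRT concerns the case in which $\theta$ is unidentified. Ours applies after calibration has identified it. We pass from two nearby populations to a bound on expected length in the classical way \citep{Pratt,Low}.

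\emph{Inference on linear programs.} When the constraint matrix is estimated, the value of an LP cannot in general be estimated uniformly \citep{Voronin}; see \citet{BM} for recent work on inference. Our problem is the more favorable one in which the matrix is known, as in \citet{FSST}. The error bound of \citet{Hoffman} then makes the value Lipschitz in the observed law. \citet{KS}, for example, use that bound to verify the minorant condition of \citet{CHT}. Such arguments give a root-$n$ rate whose constant depends on the matrix. We show that for LLM panels a super-exponential constant is unavoidable for every procedure, and we find its order. We know of no earlier lower bound of this kind for calibrated prevalence.

\emph{Ill-conditioned integer matrices.} Design~II uses the matrices of \citet{AV}, who extended a construction of \citet{Hastad}. We normalize them by the sign-switching argument of \citet{HIPT}. Design~III uses a self-contained variant of H\aa stad's Fourier recursion, with entries of order $M$. The geometry is close to that of the nearly touching lattice polytopes of \citet{DOPP}. The statistical problem has further requirements. The near contact must occur at a point dictated by the calibration constants, the separating weights must be nonnegative, and the result must be a calibrated population.

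\section{Framework}\label{sec:framework}

\subsection{Calibration and the sharp set}

Let $U_j$ be the fraction of the $M$ prompts on which model $j$ reports one. The vector $U$ has law $P$ on $\calU=\{0,1/M,\dots,1\}^J$. We identify laws with mass functions, write $[u]$ for the unit mass at $u$, and write $\zero$ and $\one$ for the constant vectors. The maintained restrictions are
\[
\E[U_j\mid X^*=1]\ge a_j,\qquad \E[1-U_j\mid X^*=0]\ge b_j,\qquad j=1,\dots,J,
\]
with known $a_j,b_j\in(0,1]$.

An \emph{allocation} of $P$ is a function $h$ with $0\le h\le P$. It is a candidate for $\Prob(X^*=1,U=\cdot)$. Its mass is $|h|=\sum_uh(u)$, and its \emph{margins} are
\[
S^1_j(h)=\sum_uh(u)(u_j-a_j),\qquad S^0_j(h)=\sum_u\bigl(P(u)-h(u)\bigr)(1-b_j-u_j).
\]
An allocation is \emph{feasible} if all $2J$ margins are nonnegative. The sharp set is the closed interval $\Theta(P)=\{|h|:h\text{ feasible}\}$. Let $\calP$ be the set of laws for which it is nonempty. Mixing allocations shows that
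\begin{equation}\label{eq:convex}
(1-s)\Theta(P)+s\Theta(Q)\subseteq\Theta\bigl((1-s)P+sQ\bigr),\qquad 0\le s\le1.
\end{equation}
With $m_j=\E_PU_j$, the marginal interval of CRT is
\begin{equation}\label{eq:marg}
\max\Bigl\{0,\ 1-\min_j\frac{1-m_j}{b_j}\Bigr\}\ \le\ \theta\ \le\ \min\Bigl\{1,\ \min_j\frac{m_j}{a_j}\Bigr\}.
\end{equation}

\subsection{Honest confidence sets}

Fix $\alpha\in(0,1)$. A possibly randomized, jointly measurable set $\CS\subseteq[0,1]$ based on $n$ i.i.d.\ items is \emph{honest} if
\[
\Prob_P(\theta\in\CS)\ge1-\alpha\qquad\text{for all }P\in\calP\text{ and }\theta\in\Theta(P).
\]
Its \emph{excess length} at $P$ is $\E_P\Leb(\CS\setminus\Theta(P))$. The minimax excess length is
\[
\calE_n=\inf_{\CS\text{ honest}}\ \sup_{P\in\calP}\ \E_P\Leb\bigl(\CS\setminus\Theta(P)\bigr).
\]

\begin{lemma}[Two populations]\label{lem:two}
Let $\CS$ be honest and let $I'\subseteq\Theta(Q)$ be an interval. For every law $P$,
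\[
\E_P\Leb(\CS\cap I')\ge\bigl(1-\alpha-\TV(P^n,Q^n)\bigr)\Leb(I').
\]
Moreover, $\TV(P^n,Q^n)\le\min\bigl\{n\TV(P,Q),\ \sqrt{n\chi^2(Q\|P)/2}\bigr\}$.
\end{lemma}

\begin{proof}
Each $t\in I'$ is covered with probability at least $1-\alpha$ under $Q$, hence at least $1-\alpha-\TV(P^n,Q^n)$ under $P$. Integrate over $t$. The last claim follows from subadditivity of total variation, Pinsker's inequality and $\mathrm{KL}\le\chi^2$.
\end{proof}

\begin{remark}[Storing the response matrix]
All results remain true if the analyst observes the full $J\times M$ matrix. An allocation on matrices projects to one on $\calU$ with the same margins, and an allocation on $\calU$ lifts proportionally. The sharp set is therefore the same. For the lower bounds, generate row $j$ by placing its $MU_j$ ones uniformly at random. The resulting populations are prompt-exchangeable, and their total variation distances are unchanged.
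\end{remark}

\section{Identification by near ties}\label{sec:ties}

For the lower bounds we take $a_j=b_j=a\in(1/2,1)$ and put
\[
g=\frac{1-a}{3a-1},\qquad \omega=\frac{1-g}2,\qquad \rho=\frac g{2\omega},\qquad \tau=\frac{2a-1}4,\qquad I=[\omega,\ \omega+g].
\]
The interval $I$ is centered at $1/2$. Note that $\omega(1-a)=g(2a-1)$ and $g<2(1-a)$.

Our populations have clear positives and clear negatives, each of mass $\omega$, and disputed items of mass $g$. On disputed items, one group of models tends to say yes and the other tends to say no. A weighted vote splits the disputed items into two halves, and calibration forces a label on each half. Reversing either label, however, violates calibration only slightly.

\begin{definition}[Near tie]\label{def:tie}
Partition the models into nonempty groups $A$ and $B$, and take weights $\nu\in[0,\infty)^J$. Let $v_j=a$ on $A$ and $v_j=1-a$ on $B$. Put $\sigma(u)=\nu\cdot(u-v)$ and $u^\circ=(\one_A,\zero_B)$. Laws $G_+,G_-,F_1,F_0$ on $\calU$ form a \emph{$\delta$-near tie} if the following hold.
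\begin{enumerate}[label=(T\arabic*),leftmargin=3em,itemsep=1pt]
\item $\E_{G_\pm}U=v+e^\pm$ with $\|e^\pm\|_\infty\le\delta$.
\item Under $F_1$, $U_B=\one$ and $\E U_A=v_A-\rho e^+_A$. Under $F_0$, $U_A=\zero$ and $\E U_B=v_B-\rho e^-_B$. Also $F_1(\one)\ge\tau$ and $F_0(\zero)\ge\tau$.
\item $\sigma>0$ on the supports of $F_1$ and $G_+$, and $\sigma<0$ on those of $F_0$ and $G_-$. As the sole exception, $G_\pm$ may put mass on $u^\circ$ if $\sigma(u^\circ)=0$.
\end{enumerate}
\end{definition}

\begin{proposition}[From a near tie to two populations]\label{prop:tie}
Given a $\delta$-near tie with $0<\delta\le\min\{1/8,2a-1\}$, define
\[
P=\omega(F_1+F_0)+\tfrac g2(G_++G_-),\qquad Q=(1-4\delta)P+2\delta\bigl([\zero]+[\one]\bigr).
\]
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em,itemsep=1pt]
\item $\Theta(P)=\{1/2\}$.
\item The endpoints of the marginal interval at $P$ are within $\delta$ of those of $I$.
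\item If all calibration constants are lowered by $2\rho\delta$, the sharp set at $P$ contains $I$.
\item $\Theta(Q)$ contains a subinterval of $I$ of length $(1-4\delta)g$, and
\[
\chi^2(Q\|P)\le4\delta^2\Bigl(\frac1{P(\zero)}+\frac1{P(\one)}\Bigr)\le\frac{8\delta^2}{\omega\tau}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Consider the allocations
\[
h^\downarrow=\omega F_1,\qquad h^\circ=h^\downarrow+\tfrac g2G_+,\qquad h^\uparrow=h^\circ+\tfrac g2G_-,
\]
of masses $\omega$, $1/2$ and $\omega+g$. By (T1), (T2) and $\omega(1-a)=g(2a-1)$, their margins, divided by $g/2$, are
\[
\begin{array}{c|cccc}
 & S^1_j,\ j\in A & S^1_j,\ j\in B & S^0_j,\ j\in A & S^0_j,\ j\in B\\ \hline
h^\downarrow & -e^+_j & 2(2a-1) & -e^+_j-e^-_j & -e^+_j\\
h^\circ & 0 & 2a-1+e^+_j & 2a-1-e^-_j & 0\\
h^\uparrow & e^-_j & e^+_j+e^-_j & 2(2a-1) & e^-_j
\end{array}
\]
Thus $h^\circ$ is feasible, and every margin of $h^\downarrow$ and $h^\uparrow$ is at least $-g\delta$.

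(i) Let $h$ be feasible and put $\Delta=h-h^\circ$. The two zeros in the table give
\begin{equation}\label{eq:Delta}
\sum_u\Delta(u)(u_j-v_j)\ge0\qquad\text{for every }j.
\end{equation}
Weighting by $\nu$ yields $\sum_u\Delta(u)\sigma(u)\ge0$. By (T3), $h^\circ=P$ where $\sigma>0$ and $h^\circ=0$ where $\sigma<0$. Hence $\Delta\sigma\le0$ pointwise, and so $\Delta\sigma=0$. It follows that $\Delta$ vanishes off $u^\circ$. The vector $u^\circ-v$ has entries of both signs, so \eqref{eq:Delta} forces $\Delta(u^\circ)=0$ as well. Therefore $h=h^\circ$.

(ii) We have $m_j=(\omega+g)a+\frac g2e^-_j$ on $A$ and $1-m_j=(\omega+g)a-\frac g2e^+_j$ on $B$. Also $(\omega+g)a=a^2/(3a-1)\le1/2$. So $\min_jm_j$ and $\min_j(1-m_j)$ are both within $g\delta/2$ of $(\omega+g)a$. Substitute in \eqref{eq:marg}.

(iii) Lowering the constants by $t$ raises each margin of $h^\downarrow$ and $h^\uparrow$ by at least $\omega t$. For $t=2\rho\delta$ this is $g\delta$, so both become feasible.

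(iv) For $h\in\{h^\downarrow,h^\uparrow\}$, the allocation $(1-4\delta)h+2\delta[\one]$ of $Q$ has margins at least $-g\delta+2\delta(1-a)>0$. Its mass is $\frac12+(1-4\delta)(|h|-\frac12)$. This gives the interval. Finally, with $D=\frac12([\zero]+[\one])$, we have $\chi^2(Q\|P)=16\delta^2\chi^2(D\|P)$ and $\chi^2(D\|P)\le\frac14\bigl(1/P(\zero)+1/P(\one)\bigr)$. Now use (T2).
\end{proof}

It remains to find near ties with $\delta$ as small as the grid $\calU$ allows.

\section{Design II: named LLMs with one prompt}\label{sec:d2}

We use the following theorem of \citet{AV}, also stated as Theorem~16 in \citet{HIPT}. For every $d$ there is an invertible $d\times d$ matrix with entries $\pm1$ whose inverse has an entry of absolute value at least $d^{d/2}2^{-(2+o(1))d}$. The next lemma is the sign-switching argument of \citet[Section~3.1]{HIPT} in probabilistic form.

\begin{lemma}[An almost even split]\label{lem:split}
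For all large $d$ there are a number $0<\kappa\le(\sqrt d/5)^{-d}$, a probability vector $\pi\in\R^d$, and a random $Z\in\{0,1\}^d$ with at most $d$ values, such that
\[
\pi\cdot Z=\tfrac12+\kappa\ \text{ always},\qquad \E Z=(\tfrac12+\kappa)\one.
\]
\end{lemma}

\begin{proof}
Let $H$ be an Alon--V\~u matrix. Choose sign vectors $s,t$ to maximize $s^\top H^{-1}t$, and call the maximum $\Lambda$. Each entry $(H^{-1})_{ij}$ is the average of $s_it_j\,s^\top H^{-1}t$ over all sign vectors, so $\Lambda\ge(\sqrt d/5)^d$ for large $d$.

Replace $H$ by $\mathrm{diag}(t)H\,\mathrm{diag}(s)$. The entries of $H^{-1}$ now sum to $\Lambda$. Its row and column sums are nonnegative, since otherwise one sign change would increase the total. Put $\pi=H^{-1}\one/\Lambda$. Draw row $H_i$ with probability $(\one^\top H^{-1})_i/\Lambda$, and put $Z=(\one+H_i)/2$. Every row has inner product $1/\Lambda$ with $\pi$, and the mean row is $\one/\Lambda$. Take $\kappa=1/(2\Lambda)$.
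\end{proof}

The lemma describes models that say yes half of the time. Two further models move the near tie to any accuracy level.

\begin{proposition}[Binary near ties]\label{prop:d2}
Fix $a\in(1/2,1)$. For all large $J$ there is a $\delta$-near tie supported on $\{0,1\}^J$ with $\delta\le(\sqrt J/6)^{-J}$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:split} with $d=J-2$. Let $A=\{1,\dots,d\}$, $B=\{J-1,J\}$ and $\nu=(\pi,\frac12,\frac12)$. Then
\[
\sigma(u)=\pi\cdot u_A+\tfrac12(u_{J-1}+u_J)-1,\qquad \sigma(u^\circ)=0.
\]
Let $V$ be uniform on $\{(1,0),(0,1)\}$ and independent of $Z$. Under $G_\pm$, put $U=u^\circ$ with probability $2a-1$. Otherwise put $U=(Z,V)$ under $G_+$ and $U=(\one-Z,V)$ under $G_-$. Away from $u^\circ$ we have $\sigma=\pm\kappa$. The means satisfy $e^\pm_A=\pm2(1-a)\kappa\one$ and $e^\pm_B=\zero$, so (T1) holds with $\delta=\kappa$.

Under $F_1$, put $U_B=\one$. Put $U_A=Z$ with probability
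\[
p=\frac{(1-a)(1+2\rho\kappa)}{1/2-\kappa},
\]
and $U_A=\one$ otherwise. This gives the required mean, and $\sigma=\pi\cdot U_A>0$. As $J\to\infty$ we have $1-p\to2a-1$, so $p$ is a probability and $F_1(\one)\ge\tau$ for large $J$.

Under $F_0$, put $U=\zero$ with probability $2a-1$ and $U=(\zero_A,V)$ otherwise. Then $\E U_B=v_B$ and $\sigma\le-1/2$. This verifies (T2) and (T3). Finally, $(\sqrt{J-2}/5)^{J-2}\ge(\sqrt J/6)^J$ for large $J$.
\end{proof}

\begin{remark}[Few patterns suffice]
The resulting population has fewer than $5J$ response patterns. Its law can be estimated to any fixed accuracy in total variation from $O(J)$ items. The difficulty comes from the precision needed to resolve the near tie.
\end{remark}

\section{Design III: named LLMs with repeated prompts}\label{sec:d3}

Repeated prompts refine the grid. We now gain a factor of order $M$ from every model while keeping the factor $\sqrt J$.

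\subsection{A Fourier recursion}

\begin{lemma}[Nearly dependent integer vectors]\label{lem:walsh}
Let $J\ge2$ and $K\ge3$ be integers. There are $r_1,\dots,r_{J-1}\in\mathbb Z^J$ with $\|r_i\|_\infty\le K+1$, reals $\beta_i$ with $\sum_i|\beta_i|\le1$, and $y\in\R^J$ such that
\[
y\cdot\one=1,\qquad y\cdot r_i=0\ \text{ for all }i,\qquad \Bigl\|\one-\sum_i\beta_ir_i\Bigr\|_\infty\le\frac1\Lambda,
\]
where $\Lambda\ge(K-2)^{J-1}\max\{2,(\sqrt J/2)^J\}$.
\end{lemma}

\begin{proof}
Index coordinates by $x\in\{0,\dots,J-1\}$. Identify each integer $i$ with the set of positions of its binary ones, and let $|i|$ be the size of that set. For $0\le i<J$ put $\psi_i(x)=(-1)^{|i\cap x|}$, so that $\psi_0=\one$. The vector $2^{-|i|}\sum_{k\subseteq i}(-1)^{|k|}\psi_k$ is the indicator of $\{x:i\subseteq x\}$. These indicators form a unitriangular matrix, so the $\psi_i$ are a basis of $\R^J$.

For $1\le i<J$ define
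\[
r_i=2^{-|i|}\sum_{k\subseteq i}\psi_k-K\psi_{i-1},\qquad \Lambda=\prod_{i=1}^{J-1}2^{|i|}(K-2).
\]
The first term of $r_i$ is the indicator of $\{x:i\cap x=\emptyset\}$. So $r_i$ is integral and $\|r_i\|_\infty\le K+1$. For any $z\in\R^J$, the numbers $\xi_i=z\cdot\psi_i$ satisfy
\begin{equation}\label{eq:rec}
\xi_i=2^{|i|}\bigl(K\xi_{i-1}+z\cdot r_i\bigr)-\sum_{k\subsetneq i}\xi_k.
\end{equation}
Since the $\psi_i$ are a basis, we obtain $y$ by setting $\xi_0=1$ and running \eqref{eq:rec} with the terms $z\cdot r_i$ set to zero.

To obtain the $\beta_i$, it suffices to show that $\one$ lies in the convex hull of $\pm r_1,\dots,\pm r_{J-1}$ and $\pm\psi_{J-1}/\Lambda$. If it does not, separation gives $z$ with $\xi_0>1$, all $|z\cdot r_i|\le1$, and $|\xi_{J-1}|\le\Lambda$. Suppose inductively that $1<|\xi_0|\le\dots\le|\xi_{i-1}|$. Then \eqref{eq:rec} gives
\[
|\xi_i|\ge2^{|i|}(K-1)|\xi_{i-1}|-2^{|i|}|\xi_{i-1}|=2^{|i|}(K-2)|\xi_{i-1}|.
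\]
Hence $|\xi_{J-1}|>\Lambda$, a contradiction.

It remains to bound $\Lambda$. If $2^l<J$, binary digit $l$ equals one for at least $(J-2^l)/2$ of the integers below $J$. Summing over these $l$ gives $\sum_{i<J}|i|\ge\frac J2\log_2J-J$. The sum is also at least one.
\end{proof}

\subsection{Near ties on the grid}

\begin{proposition}[Graded near ties]\label{prop:d3}
Fix $a\in(1/2,1)$. Suppose $J\ge2$, $M\ge10/(1-a)$, and $M\sqrt J$ is sufficiently large in terms of $a$. Then there is a $\delta$-near tie with
\[
\delta\le\bigl((1-a)M\sqrt J/4\bigr)^{-J}.
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:walsh} with $K=\lfloor M(1-a)\rfloor-2\ge8$. Put $e=\one-\sum_i\beta_ir_i$ and $\delta=1/(M\Lambda)$. Since $K-2\ge M(1-a)/2$, the stated bound on $\delta$ holds. We may therefore assume $\rho\delta\le(1-a)/8$.

\emph{Weights.} Let $A=\{j:y_j\ge0\}$, $B=\{j:y_j<0\}$ and $\nu_j=|y_j|$. Let $s_A$ and $s_B$ be the total weights of the two groups. Then $s_A-s_B=1$. Since $y\cdot e=1$, we also have $s_A+s_B\ge\Lambda\ge12$. Thus $0<s_B<s_A\le1.2\,s_B$.

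\emph{Disputed items.} Choose $t_+\in(0,1]$ and $t_-\in[-1,0)$ so that $Ma+t_\pm$ are integers. Let $V_\pm$ equal $\mathrm{sign}(t_\pm\beta_i)\,r_i$ with probability $|t_\pm\beta_i|$, and $\zero$ with the remaining probability. Then $D_\pm=t_\pm\one-V_\pm$ satisfies
\[
\E D_\pm=t_\pm e,\qquad y\cdot D_\pm=t_\pm,\qquad\|D_\pm\|_\infty\le K+2\le M(1-a).
\]
Let $G_\pm$ be the law of
\[
U_j=a+D_{\pm,j}/M\quad(j\in A),\qquad U_j=1-a-D_{\pm,j}/M\quad(j\in B).
\]
Each $Ma+D_{\pm,j}$ is an integer in $[0,M]$, so $U\in\calU$. Condition (T1) holds, and $\sigma(U)=t_\pm/M$ has the required sign.

\emph{Clear positives.} Under $F_1$, put $U=\one$ with probability $1/4$. Otherwise put $U_B=\one$, and for $j\in A$ round
\[
a-\tfrac13(1-a)-\tfrac43\rho e_j^+
\]
at random, without bias, to an adjacent multiple of $1/M$. The mean is as required. The displayed number is within $(1-a)/2$ of $a$, and rounding moves it by at most $(1-a)/10$. Hence $\sigma\ge as_B-0.6(1-a)s_A>0$.

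\emph{Clear negatives.} Under $F_0$, put $U=\zero$ with probability $1/4$. Otherwise put $U_A=\zero$, and for $j\in B$ round $\frac43(1-a)-\frac43\rho e^-_j$ in the same way. The mean is again as required, and $\sigma\le-as_A+0.6(1-a)s_B<0$. Since $\tau\le1/4$, (T2) and (T3) hold.
\end{proof}

\section{Limits on inference}\label{sec:inference}

\subsection{The lower bound}

\begin{theorem}[Impossibility under point identification]\label{thm:lower}
Let $a_j=b_j=a\in(1/2,1)$, $g=(1-a)/(3a-1)$, $I=[\frac{1-g}2,\frac{1+g}2]$ and $c=(1-a)/60$. There is a constant $C$, depending only on $a$, with the following property. Whenever $J\ge2$ and $M\sqrt J\ge C$, there are a law $P$ and a number $0<\delta\le(cM\sqrt J)^{-J}$ such that:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em,itemsep=1pt]
\item $\Theta(P)=\{1/2\}$;
\item the endpoints of the marginal interval at $P$ are within $\delta$ of those of $I$;
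\item lowering all calibration constants by $(1-a)\delta/(2a-1)$ makes the sharp set at $P$ contain $I$;
\item for every $n$ and every honest $\CS$,
\[
\E_P\Leb(\CS\cap I)\ \ge\ (1-\alpha)g-C\delta\sqrt n.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If $M\ge10/(1-a)$, use Proposition~\ref{prop:d3}. Otherwise $J$ is large and $cM\le1/6$, so we may use Proposition~\ref{prop:d2}, because $\{0,1\}^J\subseteq\calU$. In both cases $\delta\le(cM\sqrt J)^{-J}$, which is small enough for Proposition~\ref{prop:tie} when $C$ is large. That proposition gives (i)--(iii). With Lemma~\ref{lem:two}, it also gives $\TV(P^n,Q^n)\le2\delta\sqrt{n/(\omega\tau)}$ and
\[
\E_P\Leb(\CS\cap I)\ge(1-\alpha)g-4\delta-2\delta\sqrt{n/(\omega\tau)}.\qedhere
\]
\end{proof}

\begin{remark}[Interpretation]
An analyst who knew only the marginal rates could report the marginal interval with probability $1-\alpha$ and the empty set otherwise. The expected length would be about $(1-\alpha)g$. At $P$, an analyst with the joint responses of $n\ll\delta^{-2}$ items does essentially no better, even with a procedure tailored to $P$.
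\end{remark}

\subsection{A matching upper bound}

In this subsection the constants $a_j,b_j$ may differ. We assume they are multiples of $1/q$ for an integer $q$, and we put
\[
L=q\sqrt J\,(M\sqrt J)^J.
\]
For $\lambda,\mu\in[0,\infty)^J$ define
\[
\phi(u)=\max\Bigl\{1+\sum_j\lambda_j(u_j-a_j),\ \sum_j\mu_j(1-b_j-u_j)\Bigr\}.
\]
Weight the two terms by $h(u)$ and $Q(u)-h(u)$, and sum over $u$. For any allocation $h$ of any law $Q$, this gives
\begin{equation}\label{eq:weak}
|h|+\lambda\cdot S^1(h)+\mu\cdot S^0(h)\le\E_Q\phi.
\end{equation}

\begin{lemma}[Size of the multipliers]\label{lem:dual}
For every $P\in\calP$ there are $\lambda,\mu\ge0$ with $\E_P\phi=\max\Theta(P)$ and $\|\lambda\|_1+\|\mu\|_1\le L$. In particular, $|\phi|\le1+L$. The same holds, with $\mu=0$, for the maximum of $|h|$ subject only to $S^1(h)\ge0$.
\end{lemma}

\begin{proof}
By LP duality, $\max\Theta(P)=\min_{\lambda,\mu\ge0}\E_P\phi$. The hyperplanes
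\begin{equation}\label{eq:hyp}
\sum_j\lambda_j(a_j-u_j)+\sum_j\mu_j(1-b_j-u_j)=1,\qquad u\in\calU,
\end{equation}
cut the orthant into polyhedra that contain no line. The objective is affine on each, so the minimum is attained at a vertex.

Suppose this vertex has $r\ge1$ positive coordinates. They solve a nonsingular system of $r$ equations \eqref{eq:hyp}, indexed by $u^1,\dots,u^r$. Subtracting the first equation from the others turns them into
\[
(\lambda+\mu)\cdot(u^1-u^i)=0,\qquad i=2,\dots,r.
\]
The vectors $u^1-u^i$ are linearly independent and orthogonal to $\lambda+\mu\ne0$. Hence $r\le J$, although there are $2J$ multipliers.

Multiply the first equation by $qM$ and the others by $M$. The system is now integral, with right-hand side $(qM,0,\dots,0)$, and rows $2,\dots,r$ have entries of absolute value at most $M$. By Cramer's rule and Hadamard's inequality, each coordinate is at most $qM(M\sqrt J)^{J-1}$. Their sum is at most $L$. The argument with $\mu=0$ is identical.
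\end{proof}

Let $\Ph$ be the empirical law, and put
\[
\varepsilon=\sqrt{\frac{\log((2J+2)/\alpha)}{2n}},\qquad \varepsilon'=\sqrt{\frac{\log(2|\calU|/\alpha)}{2n}}.
\]
The \emph{relaxed LP set} consists of those $\theta\in[0,1]$ within $\varepsilon$ of $|h|$ for some allocation $h$ of $\Ph$ whose margins are all at least $-\varepsilon$. The \emph{band set} of CRT is the union of $\Theta(Q)$ over laws with $\|Q-\Ph\|_\infty\le\varepsilon'$.

\begin{theorem}[Uniform excess length]\label{thm:upper}
Suppose all calibration constants are multiples of $1/q$. Both sets are honest. At every $P\in\calP$, the excess length is at most $2(1+L)(\varepsilon+n^{-1/2})$ for the relaxed LP set, and at most $2(1+L)(|\calU|\varepsilon'+n^{-1/2})$ for the band set.
\end{theorem}

\begin{proof}
The band contains $P$ with probability at least $1-\alpha$, by Hoeffding's inequality. For the relaxed LP set, fix a feasible $h$. Give each sampled item with value $u$ an independent label that equals one with probability $h(u)/P(u)$. The items labeled one define an allocation $\widehat h$ of $\Ph$. Its mass and margins are averages of i.i.d.\ variables with range of length at most one, and their expectations are the mass and margins of $h$. A union of $2J+2$ one-sided Hoeffding bounds gives coverage of $|h|$.

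Now take $\phi$ from Lemma~\ref{lem:dual}. By \eqref{eq:weak}, every point of the relaxed LP set is at most $\E_{\Ph}\phi+(1+L)\varepsilon$. Every point of the band set is at most $\E_{\Ph}\phi+(1+L)|\calU|\varepsilon'$. The average $\E_{\Ph}\phi$ has mean $\max\Theta(P)$ and standard deviation at most $(1+L)/\sqrt n$. This bounds the excess above $\Theta(P)$. For the excess below, replace $(U,\theta,a_j,b_j)$ by $(\one-U,1-\theta,b_j,a_j)$.
\end{proof}

\begin{corollary}[Minimax excess length]\label{cor:minimax}
Let $a_j=b_j=a\in(1/2,1)$ be rational, and take $c,C$ from Theorem~\ref{thm:lower}. There are $c',C'>0$, depending only on $a$ and $\alpha$, such that for $J\ge2$, $M\sqrt J\ge C$ and all $n$,
\[
c'\min\Bigl\{1,\frac{(cM\sqrt J)^J}{\sqrt n}\Bigr\}\ \le\ \calE_n\ \le\ \min\Bigl\{1,\frac{(C'M\sqrt J)^J}{\sqrt n}\Bigr\}.
\]
For $0<\zeta<c'$, the least $n$ with $\calE_n\le\zeta$ is therefore $(JM^2)^Je^{O(J)}\zeta^{-2}$. When $M=1$, the band set attains the upper bound.
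\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}, with $|\calU|=2^J$ when $M=1$. For the lower bound, take $P,Q,\delta$ as in the proof of Theorem~\ref{thm:lower}, and put
\[
Q_s=(1-s)P+sQ,\qquad s=\min\Bigl\{1,\frac{(1-\alpha)\sqrt{\omega\tau}}{4\delta\sqrt n}\Bigr\}.
\]
Since $\chi^2(Q_s\|P)=s^2\chi^2(Q\|P)$, we have $\TV(P^n,Q_s^n)\le(1-\alpha)/2$. By \eqref{eq:convex}, $\Theta(Q_s)$ has length at least $sg/2$. As $\Theta(P)$ is a point, Lemma~\ref{lem:two} gives $\calE_n\ge(1-\alpha)sg/4$.
\end{proof}

\begin{remark}[Populations with slack]\label{rem:slack}
Suppose some allocation of $P$ has all margins at least $s>0$. Then \eqref{eq:weak} bounds the sum of the optimal multipliers by $1/s$, which is the usual Slater argument. At such a $P$, Theorem~\ref{thm:upper} holds with $1/s$ in place of $L$. The hard populations have no slack.
\end{remark}

\section{Numerical illustration: twenty prompts per model}\label{sec:example}

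Take $a=3/4$, $M=20$ and $J\ge4$. Then $g=1/5$, $\omega=2/5$, $\rho=1/4$ and $I=[0.4,0.6]$. We describe a near tie through the counts $T=20U$. Let $A=\{1\}$ and $\nu_j=5^{J-j}$, and let $\iota_j$ be the $j$th unit vector.

For $i=1,\dots,J-1$, put $D=\iota_J+\iota_i-5\iota_{i+1}$ with probability $5^{i-J}$. With the remaining probability put $D=\iota_J$. Then $\nu\cdot D=1$, and the mean telescopes to $\E D=5^{1-J}\iota_1$. Put $\delta=5^{1-J}/20$ and define the four laws as follows.
\begin{itemize}[itemsep=1pt]
\item Under $G_\pm$, $T=(15,5,\dots,5)\pm D$.
\item Under $F_1$, $T=(20,\dots,20)$ with probability $(3-5\delta)/8$, and $T=(12,20,\dots,20)$ otherwise.
\item Under $F_0$, $T=(0,\dots,0)$ with probability $3/4$, and $T=(0,20,\dots,20)$ otherwise.
\end{itemize}
Conditions (T1) and (T2) are immediate. Condition (T3) follows from $\nu_1/5<\sum_{j\ge2}\nu_j<\nu_1/4$.

Here $P(\one)\ge2/15$ and $P(\zero)=3/10$. Proposition~\ref{prop:tie} gives $\chi^2(Q\|P)\le50\delta^2$, so $\TV(P^n,Q^n)\le5\delta\sqrt n$. This is at most $0.1$ when $n\le4\cdot25^{J-2}$. For such $n$, every honest $95\%$ set has expected length at least $0.85(1-4\delta)/5>0.169$. Table~\ref{tab:example} lists the values.

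\begin{table}[ht]
\centering\small
\caption{A population with sharp set $\{0.5\}$ and marginal interval close to $[0.4,0.6]$}
\label{tab:example}
\begin{tabular}{ccc}
\toprule
Models & Expected length exceeds $0.169$ & Reduction in $a$ after which the \\
$J$ & for all $n$ up to & sharp set contains $[0.4,0.6]$ \\
\midrule
4 & $2{,}500$ & $2\times10^{-4}$ \\
6 & $1.5\times10^{6}$ & $8\times10^{-6}$ \\
8 & $9.7\times10^{8}$ & $3.2\times10^{-7}$ \\
10 & $6.1\times10^{11}$ & $1.3\times10^{-8}$ \\
\bottomrule
\end{tabular}

\smallskip
\footnotesize Notes: $a=3/4$, $M=20$, $\alpha=0.05$. The entries are analytic bounds, rounded in the safe direction.
\end{table}

\section{Extension: exactly calibrated populations}\label{sec:exact}

In the populations above, half of the calibration constants understate the true accuracy. We now ask what happens when none does. Let $\calP^{\rm ex}$ consist of the laws that have an allocation with all $2J$ margins equal to zero. Define $\calE_n^{\rm ex}$ like $\calE_n$, with the supremum taken over $\calP^{\rm ex}$. Honesty is still required over all of $\calP$, because the analyst knows only inequalities.

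\begin{theorem}[Exact calibration halves the exponent]\label{thm:exact}
Let $M=1$ and let $a_j=b_j=a\in(1/2,1)$ be rational. There are $c',C'>0$, depending only on $a$ and $\alpha$, such that for all sufficiently large $J$ and all $n$,
\[
c'\min\Bigl\{1,\frac{(\sqrt J/6)^J}{n}\Bigr\}\ \le\ \calE_n^{\rm ex}\ \le\ \sqrt{\frac{(C'\sqrt J)^J}{n}}.
\]
At some $P\in\calP^{\rm ex}$, the band set has excess length at least $c'$ for all $n\le(J/36)^J$.
\end{theorem}

\begin{proof}
Suppose $P$ has an allocation of mass $\theta_0$ with zero margins. Every allocation $h$ of $P$ satisfies $S^0_j(h)-S^1_j(h)=1-a-m_j+(2a-1)|h|$. Therefore
\begin{equation}\label{eq:exact}
S^0_j(h)=S^1_j(h)+(2a-1)(|h|-\theta_0).
\end{equation}

\emph{Upper bound.} Let $d_H(P,Q)=\|\sqrt P-\sqrt Q\|_2$ and $r=\sqrt{2^J/(\alpha n)}$. Let $\CS$ be the union of $\Theta(Q)$ over $d_H(Q,\Ph)\le r$. Since $\E\,d_H(\Ph,P)^2\le\E\chi^2(\Ph\|P)\le2^J/n$, this set is honest by Markov's inequality.

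Let $P\in\calP^{\rm ex}$ and $\theta_U=\max\Theta(P)$. By \eqref{eq:exact}, the constraints $S^0\ge0$ follow from $S^1\ge0$ when $|h|\ge\theta_0$. So Lemma~\ref{lem:dual} applies with $\mu=0$, and gives $0\le\phi\le1+L$ with $\E_P\phi=\theta_U$. For $\theta\in\Theta(Q)$, inequality \eqref{eq:weak} and the triangle inequality yield
\[
\sqrt\theta\le\bigl\|\sqrt{\phi Q}\bigr\|_2\le\sqrt{\theta_U}+\sqrt{1+L}\;d_H(P,Q).
\]
Every $\theta\in\CS$ thus satisfies $\theta-\theta_U\le2\sqrt{1+L}\,\bigl(r+d_H(\Ph,P)\bigr)$. Take expectations and treat the lower endpoint symmetrically. The excess length is at most $8r\sqrt{1+L}$, which has the stated form.

\emph{A hard population.} Let $q$ be the denominator of $a$. Put $k=2q-2$ and $\ell=2aq-2$, so that
\[
2\le\ell\le k-2,\qquad ak=\ell+2-2a.
\]
Call the last $k$ models auxiliary, and apply Lemma~\ref{lem:split} to the other $d=J-k$. For large $J$ we have $\kappa\le(\sqrt J/6)^{-J}$. Write $[z;i]$ for the law under which the first $d$ models report $z$, which may be random, and an independent uniform set of $i$ auxiliary models report one. With $\gamma=(1-a)/a$ and $\eta=2(1-a)\kappa$, define
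\begin{align*}
F&=a[\one;\ell]+(1-a)[\zero;\ell+2],\\
G&=(2a-1)[\one;\ell]+(2-2a)[\one-Z;\ell+1],\\
W&=\gamma\eta[\one;0]+(1-\gamma-\gamma\eta)[\zero;0],\\
P&=\tfrac12(F+\gamma G+W).
\end{align*}
For large $J$, the measure $W$ is nonnegative. Every coordinate has mean $a$ under $F$. Under $G$, the first $d$ means are $a-\eta$ and the others are $a$. Hence $\gamma G+W$ is a law with all means $1-a$. So $F/2$ has zero margins and $P\in\calP^{\rm ex}$.

Give the first $d$ models weights $\pi$ and each auxiliary model weight $1/2$. Call this vector $\nu$, and put $\sigma(u)=\nu\cdot(u-a\one)$. At a point with main reports $z$ and $i$ auxiliary ones,
\[
\sigma=\pi\cdot z+(i-\ell)/2-1.
\]
Thus $\sigma=0$ on the support of $F$, and $\sigma<0$ on the rest of the support of $P$.

Let $h$ be feasible. Then $\sum_uh(u)\sigma(u)=\nu\cdot S^1(h)\ge0$. So $h$ is carried by the support of $F$, and $S^1_j(h)=0$ for each auxiliary $j$. Summing these $k$ equalities shows that $h$ puts mass $(1-a)|h|$ on the support of $[\zero;\ell+2]$. That set has $P$-mass $(1-a)/2$, so $|h|\le1/2$. Equation \eqref{eq:exact} for an auxiliary $j$ gives $|h|\ge1/2$. Therefore $\Theta(P)=\{1/2\}$.

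\emph{Lower bound.} Let $Q=(1-\kappa)P+\kappa[\one]$, and consider its allocations
\[
h_0=\tfrac{1-\kappa}2F+\kappa[\one],\qquad h_1=h_0+\tfrac{1-\kappa}2\gamma G.
\]
The first has $S^1_j=\kappa(1-a)$ and $S^0_j=0$. The second has
\[
S^1_j\ge\kappa(1-a)-\tfrac12\gamma\eta\ge0,\qquad S^0_j\ge\tfrac{1-\kappa}2\bigl((1-a)(1-\gamma)-\gamma\eta\bigr)\ge0
\]
for large $J$. So $\Theta(Q)$ has length at least $(1-\kappa)\gamma/2\ge\gamma/4$.

Put $Q_s=(1-s)P+sQ$ with $s=\min\{1,(1-\alpha)/(2n\kappa)\}$. Then $\TV(P^n,Q_s^n)\le ns\kappa\le(1-\alpha)/2$. By \eqref{eq:convex} and Lemma~\ref{lem:two}, $\calE^{\rm ex}_n\ge(1-\alpha)s\gamma/8$.

\emph{The band.} If $n\le(J/36)^J$, then $\|Q-P\|_\infty\le\kappa\le n^{-1/2}$. Since $\E\|\Ph-P\|_2^2\le1/n$, we have $\|\Ph-P\|_\infty\le2n^{-1/2}$ with probability at least $3/4$. For large $J$ we have $\varepsilon'\ge3n^{-1/2}$, so on this event the band contains $Q$. The excess length is at least $3\gamma/16$.
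\end{proof}

\begin{remark}[Why the exponents differ]
In Theorem~\ref{thm:lower}, the alternative changes probabilities that are bounded away from zero by amounts of order $\delta$. Detecting this takes $\delta^{-2}$ items. Under exact calibration $\phi$ is nonnegative with mean at most one, so it can be large only on rare patterns. Ruling out a pattern of probability $\kappa$ takes only about $\kappa^{-1}$ items. A band of constant width cannot exploit this.
\end{remark}

\section{Practical recommendations}

\paragraph{Report the slack along with the sharp set.} The largest common lower bound on the margins is the value of one more LP. By Remark~\ref{rem:slack}, its population value controls the excess length.

\paragraph{Perturb the constants.} Recompute the sharp set with slightly smaller $a_j$ and $b_j$. In Table~\ref{tab:example}, a change far below the precision of a realistic validation study removes essentially the whole gain from the joint law.

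\paragraph{Keep the marginal interval as a benchmark.} It needs only $J$ means. At some populations, no honest method improves on it appreciably until the sample reaches the scale in Table~\ref{tab:main}.

\section{Conclusion}

With a common rational accuracy bound in $(1/2,1)$, at least two models and $JM^2$ large, approaching the sharp prevalence set takes $(JM^2)^Je^{O(J)}$ unlabeled items in the worst case. In the one-prompt design this is far more than the $O(2^J)$ items needed to learn the whole response law, and it matches the requirement of the CRT band up to $e^{O(J)}$. Exact calibration halves the exponent in that design.

These are worst-case statements, proved at populations where calibration inequalities bind. They do not say how often real panels come close to a near tie. The factors $e^{O(J)}$, the dependence on the denominator $q$, and the exactly calibrated case with repeated prompts are not determined here.

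\begin{thebibliography}{99}

\bibitem[Alon and V\~u(1997)]{AV}
Alon, N. and V\~u, V.~H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{Journal of Combinatorial Theory, Series A}, 79:133--160.

\bibitem[Balsubramani and Freund(2015)]{BF}
Balsubramani, A. and Freund, Y. (2015). Optimally combining classifiers using unlabeled data. In \emph{Conference on Learning Theory}.

\bibitem[Budanova and Mbakop(2026)]{BM}
Budanova, S. and Mbakop, E. (2026). Inference on linear programs via feasibility testing. arXiv:2610.25453.

\bibitem[Chen et~al.(2026)]{CRT}
Chen, X., Rambachan, A., and Tamer, E. (2026). Partial identification from LLM prompts. arXiv:2606.15031.

\bibitem[Chernozhukov et~al.(2007)]{CHT}
Chernozhukov, V., Hong, H., and Tamer, E. (2007). Estimation and confidence regions for parameter sets in econometric models. \emph{Econometrica}, 75:1243--1284.

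\bibitem[Deza et~al.(2023)]{DOPP}
Deza, A., Onn, S., Pokutta, S., and Pournin, L. (2023). Kissing polytopes. arXiv:2305.18597.

\bibitem[Fang et~al.(2023)]{FSST}
Fang, Z., Santos, A., Shaikh, A.~M., and Torgovitsky, A. (2023). Inference for large-scale linear systems with known coefficients. \emph{Econometrica}, 91:299--327.

\bibitem[Hansen et~al.(2012)]{HIPT}
Hansen, K.~A., Ibsen-Jensen, R., Podolskii, V.~V., and Tsigaridas, E. (2012). Patience of matrix games. arXiv:1206.1751.

\bibitem[H\aa stad(1994)]{Hastad}
H\aa stad, J. (1994). On the size of weights for threshold gates. \emph{SIAM Journal on Discrete Mathematics}, 7:484--492.

\bibitem[Hoffman(1952)]{Hoffman}
Hoffman, A.~J. (1952). On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49:263--265.

\bibitem[Horowitz and Manski(1995)]{HM}
Horowitz, J.~L. and Manski, C.~F. (1995). Identification and robustness with contaminated and corrupted data. \emph{Econometrica}, 63:281--302.

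\bibitem[Korobka and Semenova(2026)]{KS}
Korobka, Y. and Semenova, V. (2026). Debiased inference for bounding wage inequality with many controls. arXiv:2609.37412.

\bibitem[Low(1997)]{Low}
Low, M.~G. (1997). On nonparametric confidence intervals. \emph{Annals of Statistics}, 25:2547--2554.

\bibitem[Molinari(2008)]{Molinari}
Molinari, F. (2008). Partial identification of probability distributions with misclassified data. \emph{Journal of Econometrics}, 144:81--117.

\bibitem[Pratt(1961)]{Pratt}
Pratt, J.~W. (1961). Length of confidence intervals. \emph{Journal of the American Statistical Association}, 56:549--567.

\bibitem[Voronin(2025)]{Voronin}
Voronin, A. (2025). The linear programming approach to partially identified models. arXiv:2503.14940.

\end{thebibliography}
\end{document}
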